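# Audits Can Replace the Sensitivity Parameter in Off-Policy Evaluation with Nonignorably Missing Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounds on policy values under reward-dependent recording rest on a sensitivity parameter $\Gamma$ that the log cannot confirm. We show that a small randomized audit can take its place. The setting is a finite MDP with known transitions and bounded rewards, where fresh records can be drawn repeatedly from any state–action cell and recovery of a missing reward does not depend on its value. Routine recording is unrestricted.

One frozen audit of expected size $n$ gives finite-sample intervals that cover all policy values and contrasts simultaneously. If any $\Gamma$ on a prespecified grid is correct, each interval extends beyond the sharp $\Gamma$-interval by at most $\tilde O(\chi/\sqrt n)$, where $\chi$ is the $L^2$ norm of the contrast's importance weights. Neither the number of cells nor the number of policies enters. More generally, the intervals match a benchmark built from any fixed class of working models of pseudo-dimension $m$, up to $\tilde O(\chi\sqrt{m/n})$.

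For stratified classes on equally weighted cells, this benchmark is sharp: a simultaneously valid procedure that audits a small fraction of the cells can materially improve it only for an exponentially small fraction of the relabelings of a contrast. The rate is minimax optimal up to logarithms. Under all-policy coverage, the method also certifies an optimal policy without any reward model.

## 1 INTRODUCTION

**Motivation.** A policy value, or a difference of values, is linear in the mean rewards:

$$T(c)=\sum_{x\in\mathcal X}c_xr_x,\qquad c=d^\pi\ \text{ or }\ c=d^{\pi_1}-d^{\pi_0},$$

where $d^\pi$ is the normalized discounted occupancy. If recording depends on the reward, the log does not determine $r$.

Anonymous (2027), called the source paper below, assumes that the odds of missingness vary by at most a factor $\Gamma$ within each cell. This confines $r_x$ to an interval $[\ell_x(\Gamma),u_x(\Gamma)]$ determined by the log. The sharp interval for $T(c)$ is then

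$$\mathcal I_\Gamma(c)=\Big[\sum_x(c_x^+\ell_x-c_x^-u_x),\ \sum_x(c_x^+u_x-c_x^-\ell_x)\Big].\tag{1}$$

Auditing a cell removes its term from the width, but every unaudited cell still relies on $\Gamma$. Appendix G of that paper explains that a pilot audit can refute a value of $\Gamma$ and cannot establish one.

This is true of the assumption itself, since one unvisited cell can violate it. A policy decision, however, needs only the consequences of the assumption. We show that those can be verified.

**Main research questions.** With no restriction on routine recording:

- **Q1.** What can an audit of a small fraction of the cells establish about all policies at once?
- **Q2.** Can it recover the intervals that a correct $\Gamma$ would give, and at what cost?
- **Q3.** Can it show that no policy improves appreciably on a given one?

**Main result: an interval that calibrates itself.** Fix a sampling distribution $\lambda$ on the cells, such as the logging occupancy. Fix also a class $\mathcal F$ of guesses for $r$, or for bounds on $r$, with pseudo-dimension at most $m$. None of the guesses has to be correct. Write

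$$\chi(c)=\Big(\sum_x\frac{c_x^2}{\lambda_x}\Big)^{1/2},\qquad \varepsilon_n=C\log^3 n\,\sqrt{\frac{m+\log(1/\alpha)}{n}},$$

where $C$ denotes a universal constant that may change between occurrences.

Assume known transitions and repeatable, outcome-independent recovery (Assumptions 1–2). Theorem 5 constructs intervals $\widehat{\mathcal I}(c)=[\widehat L(c),\widehat U(c)]$ from an audit of expected size $n$. With probability at least $1-\alpha$, they contain $T(c)$ for every $c$. If the number of records per cell is not capped ("full depth"), they also lie within $\varepsilon_n\chi(c)$ of the benchmark interval of Section 4. That benchmark uses the true total amount by which $r$ violates each guess.

**Corollary 1 (No sensitivity parameter).** *Under Assumptions 1–2 and at full depth, let $\mathcal G$ be a finite grid of sensitivity values. There is a class with $m\le C\log(2|\mathcal G|)$ for which, with probability at least $1-\alpha$, every $c$ satisfies $T(c)\in\widehat{\mathcal I}(c)$ and*

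$$\widehat{\mathcal I}(c)\subseteq\mathcal I_\Gamma(c)+[-\varepsilon_n\chi(c),\ \varepsilon_n\chi(c)]\quad\text{for every correct }\Gamma\in\mathcal G.$$

*Coverage holds even if no $\Gamma$ is correct.*

The excess depends on the occupancy difference, so it retains the cancellation between similar policies found in the source paper.

**Corollary 2 (Certifying optimality).** *Under the same conditions, let $V^\star$ be the optimal normalized value and $C^\star=\sup_{\pi,x}d^\pi(x)/\lambda_x$. Each statement holds with probability at least $1-\alpha$.*

*(a) Let $\mathcal V$ be a $k$-dimensional linear space of state functions. There is a class with $m\le k+1$ for which $\sup_\pi\widehat U(d^\pi)\ge V^\star$. If $\mathcal V$ contains the optimal value function, this bound is at most $V^\star+\varepsilon_n\sqrt{C^\star}$.*

*(b) Let $\pi_0$ be a fixed stationary policy with advantage function $A^{\pi_0}$. An audit of expected size $2n$, with $m=1$ and no reward model, gives a number $\widehat G$ such that*

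$$V^\star-V^{\pi_0}\le\widehat G\le C^\star\sum_x\lambda_xA^{\pi_0}(x)_++\frac{2\varepsilon_n\sqrt{C^\star}}{1-\gamma}.$$

*The sum vanishes if $\pi_0$ is optimal from every state.*

Both proofs are in Appendix A.5.

**Calibration by hand.** Take $N$ equally weighted cells and a guess $f$. Let $r-f$ equal $0.2$ on 5% of the cells, $-0.2$ on another 5%, and zero elsewhere. Let $c_x$ be $1/N$ on half the cells and $-1/N$ on the rest.

The tightest uniform band around $f$ leaves an error of $\pm0.2$ in $T(c)$. The mean square of $r-f$ gives $\pm0.063$. The worst placement of the actual residuals gives $\pm0.02$. Our interval approaches the last figure without locating the biased cells.

**Why simultaneity matters.** For one contrast chosen in advance, weighted sampling of records already gives a root-$n$ point estimate. A sensitivity model offers something more: a single set of reward vectors that can be used for any policy, including one chosen afterwards. Optimality claims need this, because they concern every competitor. We obtain that guarantee without assuming the model.

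**Contribution and procedure.** The audit selects cells at random and examines a heavy-tailed number of records in each. It then bounds the violation of every guess in $\mathcal F$ at once. Theorem 5 turns these bounds into policy intervals. Theorem 4 shows that the benchmark is sharp for stratified classes, and Theorem 6 gives matching rates up to logarithms.

## 2 Related Work

**Sensitivity analysis and follow-up.** Odds models (Rosenbaum, 2002) and shared-uncertainty policy comparisons (Kallus & Zhou, 2018; Guerdan et al., 2024; Anonymous, 2027) take the sensitivity level as an input. So do variance-based models (Huang & Pimentel, 2025). Calibration against measured covariates assumes a relation between measured and unmeasured bias (McClean et al., 2025). Double sampling (Coppock et al., 2017), prediction-powered inference (Angelopoulos et al., 2023) and optimal reward annotation (Chae et al., 2026) avoid such assumptions for prespecified targets. Our guarantee is simultaneous over all contrasts.

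**Replicated outcomes.** With one outcome per covariate value, distribution-free inference on a regression function is severely limited (Barber, 2020). Repeated values help (Lee & Barber, 2021). The closest idea is that of Johnson et al. (2024), who use paired outcomes to bound a predictor's mean squared error and derive Chebyshev intervals. A mean square does not recover (1). That requires control of both tails of the residuals at every scale.

**Nested expectations and optimal values.** The randomized multilevel design is due to Rhee & Glynn (2015) and Blanchet & Glynn (2015). Antithetic differences for kinked functions appear in Bujok et al. (2015). Wang et al. (2022) and Dewasurendra (2026) study rates for individual functionals of conditional means, and we claim nothing new about that problem. We need a bound that is uniform over a function class and shrinks with the mass of the violating cells. Kong et al. (2020) estimate optimal values from sublinear samples in linear contextual bandits. Corollary 2 concerns MDPs, and uses the linear programming approach (de Farias & Van Roy, 2003) and the performance difference lemma (Kakade & Langford, 2002).

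## 3 Setup and Assumptions

**Environment and policy value.** The MDP has finitely many cells $x=(s,a)$, discount $\gamma\in(0,1)$, initial law $\nu$, transition kernel $P$ and rewards in $[0,1]$ with means $r_x$. The normalized value is $V^\pi=T(d^\pi)$.

**Assumption 1 (Known visitation).** *The kernel $P$ and initial law $\nu$ are known.*

This is the population setting of the source paper, where next states are always observed. Appendix B discusses estimated transitions.

**Assumption 2 (Audit access).** *In any cell, the analyst can obtain independent draws from that cell's reward law.*

To make one draw, take a fresh record from the cell and use its reward if it was recorded. Otherwise, follow up missing records in that cell until one is recovered. This has the right law when recovery has positive probability and is independent of the reward. A draw costs at most one recovered reward.

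**Working models.** Let $\lambda$ have full support, and write $\lambda(g)=\sum_x\lambda_xg_x$. For $c\in\mathbb R^{\mathcal X}$, put $w=c/\lambda$, so that $T(c)=\lambda(wr)$.

The nonempty class $\mathcal F\subseteq\mathbb R^{\mathcal X}$ is closed under adding constants. It has pseudo-dimension at most $m\ge1$, meaning that its subgraphs have VC dimension at most $m$. Both $\lambda$ and $\mathcal F$ may depend on data independent of the audit.

## 4 WHAT A SMALL AUDIT CAN IDENTIFY

### 4.1 The benchmark interval

The one-sided violations of a guess $f$ are

$$\Psi^+(f)=\lambda((r-f)_+),\qquad\Psi^-(f)=\lambda((f-r)_+).$$

For a set of cells $B$, define

$$\mu^+(B)=\inf_{f\in\mathcal F}\{\lambda(f1_B)+\Psi^+(f)\},\qquad\mu^-(B)=\sup_{f\in\mathcal F}\{\lambda(f1_B)-\Psi^-(f)\}.\tag{2}$$

These bound the total reward on $B$ by charging all violations to $B$. For constant guesses, (2) is the tail-mean formula of Rockafellar & Uryasev (2000). Integrating over the level sets of $w$ gives

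$$U(c)=\int_0^\infty\{\mu^+(w>y)-\mu^-(w<-y)\}\,dy,\qquad L(c)=-U(-c).\tag{3}$$

Call the problem *stratified* if:

- $\lambda$ is uniform on $N$ cells, which are partitioned into $m$ strata; and
- $\mathcal F$ consists of a fixed $f_0$ plus all functions constant on each stratum.

In this case, let $b=r-f_0$, let $\mathfrak S$ be the group of permutations preserving the strata, and put $r^g=f_0+b\circ g$.

**Proposition 3 (Properties of the benchmark).**

*(a) For all $B$ and $c$, $\mu^-(B)\le\lambda(r1_B)\le\mu^+(B)$ and $L(c)\le T(c)\le U(c)$.*

*(b) For all $\ell,u\in\mathcal F$,*

$$U(c)\le\sum_x(c_x^+u_x-c_x^-\ell_x)+\|w_+\|_\infty\Psi^+(u)+\|w_-\|_\infty\Psi^-(\ell).$$

*(c) In a stratified problem, $U(c)=\max_{g\in\mathfrak S}\sum_xc_xr_x^g$.*

By (b), every correct pair of bounds in $\mathcal F$ is inherited, and a slightly wrong pair costs only its violation. If $r\in\mathcal F$, the benchmark is the single point $T(c)$. By (c), the stratified joint value set is the image of a product of permutohedra, which takes the place of the source paper's zonotope.

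### 4.2 Sharpness

Consider an MDP with $N$ states, uniform initial and next states, and two actions. One action has known reward zero, and the other gives the $N$ uncertain cells. Every $c=w/N$ with $\|w\|_\infty\le1$ is then a contrast of two policies.

**Theorem 4 (The benchmark cannot be improved for most contrasts).** *Consider a stratified problem with $\|b\|_\infty\le1$ and a contrast with $\|w\|_\infty\le1$. Suppose every $r^g$ is compatible with the same passive law, and the reward law in cell $x$ depends on $g$ only through $g(x)$.*

*Let a randomized, adaptive procedure audit at most $K\le\epsilon N/8$ cells, even learning their laws exactly. Suppose that under every $r^g$, with probability at least $1-\alpha$, its output satisfies $\widetilde U(c\circ h)\ge T(c\circ h)$ for all $h\in\mathfrak S$.*

*Put $\beta=\exp(-\epsilon^2N/512)$ and draw $g$ uniformly. With probability at least $1-\alpha-\beta$,*

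$$\widetilde U(c\circ h)\ge U(c\circ h)-\epsilon$$

*for all but a fraction $\beta$ of the $h\in\mathfrak S$.*

Some exceptions are unavoidable, because a procedure can always estimate a few chosen contrasts directly. For the remaining contrasts, the benchmark is the limit of what a small audit can certify simultaneously.

## 5 Proposed Estimation and Audit Design

### 5.1 Choosing cells and depths

Choose a number of selections $M\ge2$ and a maximal depth $t=2^{\bar J}$ with $2\le t\le M$. *Full depth* means $t>M/2$. Set $\omega_j=2^{-j-1}$ for $0\le j<\bar J$ and $\omega_{\bar J}=2^{-\bar J}$.

**Algorithm 1: Self-calibrating audit**

1. Independently for $i=1,\dots,M$, draw a cell $X_i\sim\lambda$ and a level $J_i\sim\omega$. Freeze this plan.
2. Obtain $2^{J_i}$ fresh reward draws in cell $X_i$.
3. Compute the violation bounds $\overline\Psi^\pm$ of Section 5.2.
4. Substitute them in (2), and project the results onto $[0,\lambda(B)]$ to obtain $\widehat\mu^\pm(B)$.
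5. Substitute $\widehat\mu^\pm$ in (3) to obtain $\widehat U$ and $\widehat L$.

The expected number of draws is $n=M(1+\bar J/2)$. Many shallow selections detect rare large violations, and a few deep selections detect widespread small ones.

### 5.2 From observations to the reported interval

Put

$$\Lambda=\log(2M),\quad\zeta=m\Lambda+\log(1/\alpha),\quad\tau=4\sqrt\Lambda,\quad\sigma_j=\tau2^{-j/2}.$$

Define the thresholded positive part $\phi_j(y)=\min\{y_+,\,2(y-\sigma_j)_+\}$. It is zero below $\sigma_j$ and equals $y$ above $2\sigma_j$.

**1. Form level differences.** For a selection with level $0$ and reward $Y$, set $D_0(z)=\phi_0(Y-z)-(-z)_+$. At level $j\ge1$, let $Y'$ and $Y''$ be the means of the two halves of the draws, and set

$$D_j(z)=\phi_j\Big(\frac{Y'+Y''}2-z\Big)-\frac{\phi_{j-1}(Y'-z)+\phi_{j-1}(Y''-z)}2.$$

**2. Estimate violations at each resolution.** For $0\le k\le\bar J$, let

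$$h_{k,f}=1\{J\le k\}\,D_J(f(X))/\omega_J.$$

Let $g_{k,f}$ be $h_{k,f}$ clipped to $[-H_k,H_k]$, where $H_k=\tau2^{k/2}$. With $\mathbb P_M$ denoting the average over selections, set

$$\widehat\Psi_k(f)=\lambda((-f)_+)+\mathbb P_M\,g_{k,f}.$$

**3. Convert to an upper bound.** Put $p_k=\zeta2^k/M$ and $\delta_k=C_0\sigma_k$, where $C_0$ is the universal constant of Lemma 7. Define

$$\overline\Psi^+(f)=\min_{0\le k\le\bar J}\Big\{\int_0^\infty\widehat\Psi_k(f-\delta_ks)\,e^{-s}\,ds+\delta_kp_k\Big\}.\tag{4}$$

The error of $\widehat\Psi_k(f)$ depends on the unknown mass of cells where $r>f$. Exponential averaging over thresholds cancels that dependence exactly. Define $\overline\Psi^-(f)$ by applying the same construction to the rewards $1-Y$ and the guess $1-f$.

**Theorem 5 (Simultaneous calibrated intervals).** *Under Assumptions 1–2, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$, every $c\in\mathbb R^{\mathcal X}$ satisfies*

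$$T(c)\le\widehat U(c)\le U(c)+\varepsilon_n\chi(c)+C\log^{3/2}n\,\frac{\|c\|_1}{\sqrt t}.\tag{5}$$

*The symmetric statement holds for $\widehat L$. At full depth, the last term can be omitted.*

## 6 Limits of Any Audit

Both error terms in (5) are necessary. Use the two-action MDP of Section 4.2 with $m$ equal strata and $f_0=1/2$. Let half the rewards in each cell be recorded, with recorded law Bernoulli$(1/2)$. Let the missing rewards in cell $x$ be Bernoulli$((1+\theta_x)/2)$, where $|\theta_x|\le1/2$.

Then $r=1/2+\theta/4$, and the passive law does not depend on $\theta$. All these instances satisfy the odds model with $\Gamma=3$.

**Theorem 6 (Lower bound on the excess).** *Let $n\ge2$ and $m,t\ge1$, and let $N$ be a sufficiently large multiple of $m$. Consider any adaptive procedure that recovers at most $n$ rewards in expectation and at most $t$ per cell. Suppose that under every $\theta$, with probability at least $0.9$,*

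$$T(c)\le\widetilde U(c)\le U(c)+\epsilon\quad\text{whenever }\|w\|_\infty\le1.$$

*Then*

$$\epsilon\ge C^{-1}\Big(\min\{1,\sqrt{m/n}\}+\frac1{\sqrt{t\log n}}\Big).$$

These contrasts have $\|c\|_1\le\chi(c)\le1$, and Algorithm 1 rarely selects a cell twice when $N$ is large. The upper and lower bounds therefore agree up to logarithms. In particular, an audit that takes one record per cell cannot attain the benchmark at any polynomial rate.

**Conclusion.** When cells can be audited repeatedly and recovery is outcome-independent, a sensitivity bound on mean rewards need not be assumed. A randomized audit delivers its consequences for every policy when it is correct, and remains valid when it is wrong.

## A Proofs

### A.1 Proof of Proposition 3

(a) Pointwise, $f1_B-(f-r)_+\le r1_B\le f1_B+(r-f)_+$. This gives the first claim. The second follows from

$$T(c)=\int_0^\infty\{\lambda(r1_{w>y})-\lambda(r1_{w<-y})\}\,dy.\tag{6}$$

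(b) Closure under constants gives $\mu^\pm(\varnothing)=0$. In (3), use $u$ in $\mu^+$ for $y<\|w_+\|_\infty$, and $\ell$ in $\mu^-$ for $y<\|w_-\|_\infty$.

(c) For a finite list $(b_x)$, the minimum over $s$ of $js+\sum_x(b_x-s)_+$ is the sum of its $j$ largest entries. The infimum in (2) separates over strata. Hence $\mu^+(B)-\lambda(f_01_B)$ is $1/N$ times the sum obtained by placing the largest residuals of each stratum on $B$. Likewise, $\mu^-$ uses the smallest residuals.

These quantities are the same for every $r^g$, so (a) gives $\sum_xc_xr_x^g\le U(c)$. A permutation that orders the residuals like $w$ within each stratum attains all the level-set bounds in (3) simultaneously. □

### A.2 Proof of Theorem 4

Since $g$ is uniform, we may relabel $b$ so that $\sum_xc_xb_x=\max_g\sum_xc_xb_{g(x)}$. By Proposition 3(c),

$$U(c\circ h)=\sum_xc_{h(x)}r_x^h,$$

whichever $r^g$ is true. If $g$ and $h$ differ in at most $\epsilon N/2$ positions, then under $r^g$ we have $T(c\circ h)\ge U(c\circ h)-\epsilon$.

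Let $\mathcal B$ be the set of $h$ with $\widetilde U(c\circ h)<U(c\circ h)-\epsilon$. Let $\varphi$ denote Hamming distance to $\mathcal B$. Simultaneous coverage implies $\varphi(g)>\epsilon N/2$.

Condition on the procedure's data and randomness, and on the values of $g$ at the audited cells. This fixes $\mathcal B$ and leaves $g$ uniform among permutations with those values. A uniform $g'\in\mathfrak S$ can be converted to this conditional law by at most $K$ transpositions. Since $2K\le\epsilon N/4$,

$$\Pr\{\varphi(g)>\epsilon N/2\mid\text{conditioning}\}\le\Pr\{\varphi(g')>\epsilon N/4\}.$$

We now use Maurey's (1979) concentration argument. Revealing $g'$ one position at a time gives a martingale for $\varphi(g')$ with increments at most $2$, because alternative values can be coupled by a transposition. By Azuma's inequality, each tail at distance $y$ from the mean has probability at most $\exp(-y^2/(8N))$. At $y=\epsilon N/8$, this equals $\beta$.

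If $|\mathcal B|\ge\beta|\mathfrak S|$, the lower-tail bound forces $\mathbb E\varphi(g')\le\epsilon N/8$. The upper-tail bound then gives $\Pr\{\varphi(g')>\epsilon N/4\}\le\beta$.

Thus the probability that coverage holds and $|\mathcal B|\ge\beta|\mathfrak S|$ is at most $\beta$. Coverage fails with probability at most $\alpha$. □

### A.3 A uniform relative-error bound

We use two standard facts.

**Covering numbers.** A class of pseudo-dimension $m$ with values in an interval of length $a$ has $L^2(Q)$ covering numbers at most $(Ca/\eta)^{Cm}$ at radius $\eta\le a$, for every probability measure $Q$ (van der Vaart & Wellner, 1996, Theorem 2.6.7).

**Maximal inequality.** Suppose a separable class satisfies $|g|\le H$ and $\mathbb Eg^2\le\sigma^2\le H^2$. Suppose its covering numbers at radius $\eta H$ are at most $(A/\eta)^v$ for every $Q$ and $0<\eta\le1$, where $A\ge e$ and $v\ge1$. Put $\xi=v\log(AH/\sigma)+y$. Then, with probability at least $1-e^{-y}$,

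$$\sup_g|\mathbb P_Mg-\mathbb Eg|\le C\big(\sigma\sqrt{\xi/M}+H\xi/M\big).\tag{7}$$

This combines Chernozhukov et al. (2014, Corollary 5.1) with Bousquet (2002).

**Lemma 7.** *Let $q(f)=\lambda(r>f)$. There is a universal $C_0$ such that, with probability at least $1-\alpha/2$, all $k\le\bar J$ and $f\in\mathcal F$ satisfy*

$$|\widehat\Psi_k(f)-\Psi^+(f)|\le\delta_k\{q(f)+p_k\}.$$

*Proof.* We bound the second moment, the bias and the uniform deviation in turn.

**Second moment.** Condition on $X=x$, and write $z=f(x)$ and $\theta=r_x-z$. We have $0\le y_+-\phi_j(y)\le\sigma_j$. For $j\ge1$, this gives

$$|D_j(z)|\le2\sigma_j+|Y'-Y''|,$$

and hence $\mathbb ED_j(z)^4\le C\sigma_j^4$.

Let $\mathcal E_j$ be the event that either half-mean differs from $r_x$ by more than $\sigma_j/2$. Hoeffding's inequality gives

$$\Pr(\mathcal E_j)\le4e^{-\tau^2/4}=4(2M)^{-4}.$$

Outside $\mathcal E_j$, the difference $D_j(z)$ vanishes in two cases:

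- If $\theta\le\sigma_j/2$, all three arguments lie where the corresponding $\phi$ is zero.
- If $\theta\ge4\sigma_j$, all three lie where the corresponding $\phi$ is the identity.

Cauchy–Schwarz on $\mathcal E_j$ therefore gives

$$\mathbb ED_j(z)^2\le C\sigma_j^2\big[1\{\sigma_j/2<\theta<4\sigma_j\}+M^{-2}\big].$$

A positive $\theta$ lies in at most six of these windows.

At level zero, $|D_0(z)|\le\tau+1$. Moreover, $D_0(z)=0$ if $\theta\le0$, because then $z\ge0$ and $Y-z\le1<\sigma_0$. Using $\sigma_j^2/\omega_j\le2\tau^2$ and averaging over $x$,

$$\mathbb Eg_{k,f}^2\le\mathbb Eh_{k,f}^2\le C\tau^2\{q(f)+1/M\}.\tag{8}$$

**Bias.** The level differences telescope. If $\bar Y$ is a mean of $2^k$ draws in cell $x$, then

$$\mathbb E[h_{k,f}\mid X=x]+(-z)_+=\mathbb E\phi_k(\bar Y-z).$$

For $\theta>0$, the right side differs from $\theta$ by at most $\sigma_k+\mathbb E|\bar Y-r_x|\le2\sigma_k$. For $\theta\le0$, it is nonnegative. By Cauchy–Schwarz and Hoeffding, it is at most

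$$2\,\mathbb E(\bar Y-r_x-\sigma_k)_+\le2^{-k/2}e^{-\tau^2}\le\sigma_k/M.$$

Clipping changes the overall mean by at most $\mathbb Eh_{k,f}^2/H_k$, and $\tau^2/H_k=\sigma_k$. Therefore

$$|\mathbb E\widehat\Psi_k(f)-\Psi^+(f)|\le C\sigma_k\{q(f)+1/M\}.\tag{9}$$

**Uniform deviation.** As a function of $z=f(X)$, the statistic $g_{k,f}$ is $8M$-Lipschitz. It is constant for $z\ge1$ and for $z\le-2\tau$. Clipping $\mathcal F$ to $[-2\tau,1]$ does not increase its pseudo-dimension. Since $H_k\ge\tau$, the class $\{g_{k,f}\}$ has covering numbers at most $(CM/\eta)^{Cm}$ at radius $\eta H_k$. It is separable because $\mathcal X$ is finite.

Let $u$ run through $p_k,2p_k,4p_k,\dots$, stopping at the first value that is at least $1$. Since $p_k\ge1/M$, there are at most $(2M)^2$ pairs $(k,u)$.

Apply (7) to $\{g_{k,f}:q(f)\le u\}$, with

$$\sigma^2=\min\{H_k^2,C\tau^2u\},\qquad y=\log(8M^2/\alpha).$$

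The variance bound holds by (8). Also $H_k/\sigma\le M$, so $\xi\le C\zeta$.

By a union bound, with probability at least $1-\alpha/2$, each of these suprema is at most

$$C\big(\tau\sqrt{u\zeta/M}+H_k\zeta/M\big)=C\sigma_k(\sqrt{up_k}+p_k)\le C\sigma_ku.$$

For each $f$, take the least listed $u\ge q(f)$. It satisfies $u\le2q(f)+p_k$. Adding (9) proves the lemma. □

### A.4 Proof of Theorem 5

Work on the event of Lemma 7 and its counterpart for the rewards $1-Y$ and class $1-\mathcal F$. Together they have probability at least $1-\alpha$.

**Removing the unknown violation mass.** Fix $k$ and write $\delta=\delta_k$. Let $E$ be standard exponential, and put $\psi(\theta)=\min\{1,e^{\theta/\delta}\}$. Direct integration gives

$$\Pr(\theta+\delta E>0)=\psi(\theta),\qquad\mathbb E(\theta+\delta E)_+=\theta_++\delta\psi(\theta).$$

Let $\overline\Psi_k(f)$ be the expression in braces in (4). Apply Lemma 7 to $f-\delta E$ and average over $E$. The two terms involving $\psi$ cancel in the lower bound and add in the upper bound:

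$$\Psi^+(f)\le\overline\Psi_k(f)\le\Psi^+(f)+2\delta\,\lambda(\psi(r-f))+2\delta p_k.\tag{10}$$

Set $a=\delta(2+\log M)$. For every real $\theta$,

$$(\theta-a)_++2\delta\psi(\theta-a)\le\theta_++2\delta/M.$$

Indeed, if $\theta\le2\delta$, the first term vanishes and $\psi(\theta-a)\le1/M$. If $\theta>2\delta$, the left side is at most $(\theta-2\delta)+2\delta$. Applying (10) to $f+a$ yields

$$\overline\Psi_k(f+a)\le\Psi^+(f)+4\delta p_k.\tag{11}$$

**Bounds for sets.** The left inequality in (10) gives $\widehat\mu^+(B)\ge\lambda(r1_B)$. Projection preserves this, since $\lambda(r1_B)\in[0,\lambda(B)]$.

Let $u=\lambda(B)$. The projection ensures $\widehat\mu^+(B)-\mu^+(B)\le u$. If $u<p_0$, this is at most $\sqrt{u\zeta/M}$.

Otherwise, choose the largest $k\le\bar J$ with $p_k\le u$. Then

$$2^{-k/2}\le\sqrt{2\zeta/(Mu)}+t^{-1/2}.$$

The class contains $f+a$ whenever it contains $f$. So (11) gives

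$$\widehat\mu^+(B)-\mu^+(B)\le au+4\delta_kp_k\le\delta_ku(6+\log M).$$

In both cases, with $\kappa=C\Lambda^{3/2}\sqrt{\zeta/M}$,

$$\widehat\mu^+(B)-\mu^+(B)\le\min\{u,\kappa\sqrt u\}+C\Lambda^{3/2}u/\sqrt t.\tag{12}$$

Reflection gives $\widehat\mu^-(B)\le\lambda(r1_B)$ and the same bound for $\mu^-(B)-\widehat\mu^-(B)$. These statements hold for all $B$ on the same event.

**Integration.** Identity (6) now gives $T(c)\le\widehat U(c)$ for every $c$.

For the excess, normalize $\chi(c)=1$. Let $u(y)$ be either $\lambda(w>y)$ or $\lambda(w<-y)$. Then $u(y)\le\min\{1,y^{-2}\}$ and $\int_0^\infty yu(y)\,dy\le1/2$.

If $\kappa<1$, split the integral at $1$ and $1/\kappa$, and use Cauchy–Schwarz on the middle range:

$$\int_0^\infty\min\{u(y),\kappa\sqrt{u(y)}\}\,dy\le\kappa+\kappa\sqrt{\log(1/\kappa)}+\kappa.$$

If $\kappa\ge1$, the integral is at most $\lambda(|w|)\le1\le\kappa$. Since $\kappa\ge M^{-1/2}$, both cases are bounded by $C\kappa\sqrt\Lambda$.

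The two tail masses integrate in total to $\|c\|_1$. Restoring the scale,

$$\widehat U(c)-U(c)\le C\Lambda^2\chi(c)\sqrt{\zeta/M}+C\Lambda^{3/2}\|c\|_1/\sqrt t.$$

Finally, $\zeta\le\Lambda\{m+\log(1/\alpha)\}$, $1/M\le C\Lambda/n$ and $\Lambda\le C\log n$. This proves (5). At full depth, $\|c\|_1\le\chi(c)$ lets the first term absorb the second. Replacing $c$ by $-c$ gives the lower endpoint. □

### A.5 Proofs of Corollaries 1 and 2

**Corollary 1.** Let $\mathcal F$ consist of all constant shifts of $\ell(\Gamma)$ and $u(\Gamma)$ for $\Gamma\in\mathcal G$. The shifts of one function produce at most $k+1$ subgraph patterns on $k$ points. Shattering therefore requires $2^k\le2|\mathcal G|(k+1)$, so $m\le C\log(2|\mathcal G|)$.

For a correct $\Gamma$, we have $\Psi^+(u(\Gamma))=\Psi^-(\ell(\Gamma))=0$. Proposition 3(b), applied to $c$ and $-c$, gives $[L(c),U(c)]\subseteq\mathcal I_\Gamma(c)$. Apply Theorem 5. □

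**Corollary 2(a).** For $v\in\mathcal V$, define

$$f_v(s,a)=v(s)-\gamma\sum_{s'}P(s'\mid s,a)v(s').$$

Let $\mathcal F$ be the span of these functions and the constants, so $m\le k+1$. Coverage gives $\sup_\pi\widehat U(d^\pi)\ge V^\star$.

Suppose the unnormalized optimal value function $v^\star$ belongs to $\mathcal V$. Bellman optimality gives $r\le f_{v^\star}$. Proposition 3(b) and the occupancy flow equation imply

$$U(d^\pi)\le\sum_xd^\pi(x)f_{v^\star}(x)=(1-\gamma)\nu^\top v^\star=V^\star$$

for every $\pi$. Theorem 5 and $\chi(d^\pi)^2\le C^\star$ complete the proof. □

**Corollary 2(b).** Given $x=(s,a)$, simulate two trajectories using the known kernel. The first starts with action $a$ at $s$ and then follows $\pi_0$. The second follows $\pi_0$ from $s$. Stop each at time $j\ge0$ with probability $(1-\gamma)\gamma^j$, and obtain reward draws $R'$ and $R''$ at the two final cells.

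Then $Y=(1+R'-R'')/2$ lies in $[0,1]$ and has mean

$$\tilde r_x=\{1+(1-\gamma)A^{\pi_0}(x)\}/2.$$

Apply Theorem 5 to independent draws of this form, with $\mathcal F$ the constants. The performance difference lemma gives

$$V^\pi-V^{\pi_0}=\sum_xd^\pi(x)A^{\pi_0}(x)=\frac{2\sum_xd^\pi(x)\tilde r_x-1}{1-\gamma}.$$

Thus $\widehat G=\sup_\pi\{2\widehat U(d^\pi)-1\}/(1-\gamma)$ bounds $V^\star-V^{\pi_0}$ from above. Proposition 3(b) with $u=1/2$ gives

$$2U(d^\pi)-1\le(1-\gamma)C^\star\lambda(A^{\pi_0}_+).$$

Adding the excess from Theorem 5 proves the claim. □

### A.6 Proof of Theorem 6

Stop the procedure if it requests more than $100n$ rewards. By Markov's inequality, its guarantee still holds with probability at least $0.89$. We prove the two lower bounds separately. Their maximum is at least half their sum.

**Dependence on the class.** Let $\theta=\eta\xi_z$ on stratum $z$, where $\xi$ is uniform on $\{-1,1\}^m$. Then $r\in\mathcal F$, so $U=T$.

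On the success event, some stratum-constant $\tilde r$ satisfies $\lambda(w\tilde r)\le\widetilde U(w/N)$ for all stratum-constant sign vectors $w$, because $r$ itself does. Choose any such $\tilde r$. Then $\lambda(w(\tilde r-r))\le\epsilon$ for all these $w$, and so $\lambda(|\tilde r-r|)\le\epsilon$. The signs of $\tilde r-1/2$ therefore misclassify at most a fraction $4\epsilon/\eta$ of the strata.

Flipping $\xi_z$ changes the data law by Kullback–Leibler divergence at most $C\eta^2\mathbb EN_z$, where $N_z$ counts recoveries in stratum $z$. We have $\sum_zN_z\le100n$. By Pinsker's and Jensen's inequalities, every sign estimator has expected error fraction at least

$$\tfrac12\big(1-C\eta\sqrt{n/m}\big).$$

For $\eta=C^{-1}\min\{1,\sqrt{m/n}\}$ with $C$ large enough, this is at least $1/4$. Hence $1/4\le0.11+4\epsilon/\eta$, which gives the first bound.

**Dependence on depth.** Define

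$$\widehat W=\sup_{\|w\|_\infty\le1}\{\widetilde U(w/N)-\lambda(w)/2\}.$$

On the success event,

$$\lambda(|\theta|)/4\le\widehat W\le\lambda(|\theta|)/4+\epsilon.\tag{13}$$

The left inequality uses $w=\operatorname{sign}(\theta)$. The right uses Proposition 3(b) with $\ell=u=1/2$.

We apply the moment-matching method of Lepski et al. (1999). For every even $k\ge2$, there are two probability measures on $[-1,1]$ whose moments agree through order $k$ and whose mean absolute values differ by at least $1/(Ck)$ (Cai & Low, 2011, Lemma 1). Scale them by $\eta$, and draw the $\theta_x$ independently from one or the other.

Code the $t$ available rewards of a cell as signs $\xi_i$. Their density relative to uniform signs is

$$\prod_{i\le t}(1+\theta\xi_i)=\sum_{I\subseteq[t]}\theta^{|I|}\prod_{i\in I}\xi_i.$$

By orthogonality, the squared $L^2$ distance between the two mixture densities is at most

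$$4\sum_{j>k}\binom tj\eta^{2j}\le4\sum_{j>k}(et\eta^2/j)^j.$$

Let $k_0$ be the least even integer at least $\log_2(1000n)$.

- If $t\ge k_0$, take $k=k_0$ and $\eta^2=k_0/(4et)$. The total variation distance per cell is at most $2^{-k_0}$.
- If $t<k_0$, take $k=2\lceil t/2\rceil$ and $\eta=1/2$. The two mixture laws coincide.

In both cases, the prior means of $|\theta_x|$ differ by some $\Delta\ge1/(C\sqrt{t\log n})$.

Cells are independent and at most $100n$ are visited. Coupling them as they are visited shows that the two transcript laws are within total variation $0.1$, even under adaptive selection.

For large $N$, the average $\lambda(|\theta|)$ lies within $\Delta/8$ of its prior mean with probability at least $0.99$. If $\epsilon\le\Delta/8$, then (13) lets $\widehat W$ distinguish the priors with error at most $0.12$ under each. This contradicts the total variation bound. Hence $\epsilon>\Delta/8$. □

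## B Assumption Scope and Limitations

**Transitions.** Theorem 5 holds for all vectors $c$ on one event. With estimated transitions, maximizing $\widehat U(c)$ over a confidence region for $c$ preserves coverage, and the error probabilities add. The resulting extra width is not analyzed here and may depend on the number of states. Jointly missing rewards and next states are not covered.

**Audit validity.** If recovery can fail in a reward-dependent way, stop after one attempt per record. Enter each failure as $1$ when computing $\overline\Psi^+$ and as $0$ when computing $\overline\Psi^-$. The proof applies separately to the two imputed mean vectors, which bracket $r$. Coverage therefore survives, but the benchmark uses those vectors and Corollary 1's width bound need not hold. Drift between the original and recovered outcome is not addressed.

**Depth and sharpness.** The near-root-$n$ rate requires many records in a few selected cells, and Theorem 6 shows that this is unavoidable. Theorem 4 concerns stratified classes and most relabelings of a contrast. It does not assert sharpness for every class, or for a restricted family of policies.

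**Constants and computation.** The constants are universal but not optimized, the logarithmic factors are not claimed to be sharp, and we report no experiments. Evaluating (2) at any chosen guesses gives valid bounds. Exact optimization over $\mathcal F$, or over policies in Corollary 2, may be computationally expensive.
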